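# How Far Must Budgets Be Exceeded in Multi-Round Matching Advice?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the advice generation problem of Trabelsi, Adiga, Kraus, Ravi and Rosenkrantz, agents give up restrictions, each within its own budget, so that a $k$-round matching can satisfy all of them. The problem is NP-hard. We ask by what factor an efficient algorithm must exceed the budgets when advice within the budgets is known to exist.

For the worst-off agent, the answer is exactly $k$ for every fixed $k\ge 2$, unless P = NP. In fact, it is NP-hard to distinguish instances where everyone can keep a single desk from instances where someone must use a different desk in each of the $k$ rounds.

The average agent can be treated much better. A randomized algorithm, polynomial for every fixed $k$, satisfies all agents and exceeds the budgets by an expected average factor of at most $\sqrt{8k}$. For large fixed $k$ and assuming NP $\not\subseteq$ BPP, we prove a lower bound of $k^{1/2-o(1)}$. If the Unique Games Conjecture also holds, the lower bound is $\Omega(\sqrt k)$, so the algorithm is optimal up to a constant factor.

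## 1 Introduction

Consider a lab whose members share desks over a week of $k$ days. Each member wants to come in on a certain number of days and objects to certain desks, for instance because of noise or location. When the requests cannot all be met, the head of the lab asks the members to withdraw some objections. Each withdrawal has a cost, and each member states a budget. Assigning courses to classrooms raises the same issue.

Trabelsi et al. (2023) formalized this task as **advice generation for multi-round matching** (AG-MRM). They showed that once the advice is fixed, a satisfying schedule can be found efficiently if one exists. They also showed that finding advice within the budgets is NP-hard. Their integer program and heuristic keep the budgets and may leave some agents unsatisfied.

Sometimes nobody can be left out: every course needs its rooms. Then the budgets have to give. We call the ratio of an agent's cost to its budget the agent's **overshoot**. We study the overshoot that efficient algorithms can guarantee on instances for which AG-MRM has a solution.

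**Summary of contributions:**

*(a) The exact threshold for maximum overshoot.* A direct use of the matching algorithm of Trabelsi et al. gives every agent overshoot at most $k$. We show that for every fixed $k\ge2$, no smaller bound can be guaranteed in polynomial time unless P = NP. This holds even when an agent's cost is just the number of different desks it uses.

*(b) An algorithm for average overshoot.* For arbitrary restrictions, costs and budgets, we achieve expected average overshoot $\sqrt{8k}$ while keeping the maximum at most $k$. The running time is polynomial for fixed $k$. The analysis rests on a sampling lemma: after sampling $t$ edges per agent on average from a fractional matching, the agents can be rematched using expected weight at most $2/t$ per agent on unsampled edges.

*(c) A matching lower bound.* Let $k$ be large and fixed, and assume NP $\not\subseteq$ BPP. We show that the exponent $1/2$ in (b) cannot be improved. Under the Unique Games Conjecture, the bound in (b) is optimal up to a constant factor.

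The hard instances have unit costs, unit budgets and at most one restriction per edge. Table 1 lists the results. Full proofs of the lower bounds are in the supplement.

| Measure | Algorithm (fixed $k$) | Lower bound | Assumption |
|---|---|---|---|
| Maximum overshoot | $k$ | $k$ | P $\ne$ NP |
| Average overshoot | $\sqrt{8k}$ in expectation | $\sqrt k\cdot2^{-O(\sqrt{\log k})}$ | NP $\not\subseteq$ BPP |
| Average overshoot | $\sqrt{8k}$ in expectation | $\Omega(\sqrt k)$ | NP $\not\subseteq$ BPP and the Unique Games Conjecture |

*Table 1: Guarantees and lower bounds on feasible instances.*

## 2 Related Work

Advice for one agent and one round was studied by Trabelsi et al. (2022). The hardness proof for AG-MRM in Trabelsi et al. (2023) is a reduction from Set Cover with one round per element. Combined with the inapproximability of Set Cover, it gives a logarithmic lower bound on the overshoot of a single agent when $k$ grows with the input. It gives no bound for fixed $k$ or for the average. We know of no other earlier bounds on overshoot.

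Kutz et al. (2008) studied *simultaneous matchings*, where each agent must keep one resource in all the rounds it attends. They proved that the decision problem is NP-complete. Theorem 4.2 strengthens their gap of one resource versus two to the largest possible gap, one versus $k$. Multistage matching (Gupta, Talwar, and Wieder 2014; Chimani, Troost, and Wiedera 2020) has a different objective, based on the changes between consecutive rounds.

The closest lower bound is due to Khodaverdian et al. (2016). They showed that buying a cheapest network for $k$ time-dependent connectivity demands is NP-hard to approximate within $k-\varepsilon$. Like their proof, our proof of Theorem 4.2 represents answers in a $k$-prover system (Feige 1998) by parallel paths. Our construction must work with a single graph for all rounds and with no free edges. Theorem 5.1 shows that a linear lower bound of this kind cannot hold for the average overshoot.

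Our algorithm follows the sample-and-repair pattern of stochastic optimization (Gupta et al. 2004). The sampling lemma is an analogue for matchings of the lemma of Karger, Klein, and Tarjan (1995) for spanning forests. We prove it by applying the leave-one-out argument of Clarkson (1995) and Gärtner and Welzl (2001) to a dual linear program.

The lower bound for the average uses long codes and influence decoding as in Khot et al. (2007). It uses random degree reduction as in Trevisan (2001) and Lee, Svensson, and Thiery (2024). It also uses the known decomposition of the hypercube into large induced matchings (see Fox, Huang, and Sudakov 2017). A proof of the Unique Games Conjecture (Khot 2002) has been announced in a preprint (OpenAI 2026). We keep the conjecture as an explicit hypothesis wherever it is needed.

## 3 Definitions and Problem Formulation

### 3.1 Preliminaries

**Agents, resources and rounds.** We use the model of Trabelsi et al. (2023). There are a set $X$ of $n$ agents, a set $Y$ of $m$ resources and rounds $[k]=\{1,\dots,k\}$. Agent $i$ has permissible rounds $K_i\subseteq[k]$ and a demand $\rho_i\le|K_i|$. A **$k$-round matching** consists of one matching of agents to resources for each round. It **satisfies** $i$ if it matches $i$ in exactly $\rho_i$ rounds, all belonging to $K_i$.

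**Restrictions and advice.** The **restrictions graph** is a bipartite graph on $X$ and $Y$, and it is the same in every round. Agent $i$ has its own set $\mathcal C_i$ of labels and a budget $\beta_i$. Each edge $e$ at $i$ carries a set $\Gamma_e\subseteq\mathcal C_i$. The edge is **free** if $\Gamma_e=\emptyset$. Labels have positive costs, and $\psi(C)$ denotes the total cost of a set $C$ of labels. An edge $e$ at $i$ is **affordable** if $\psi(\Gamma_e)\le\beta_i$.

**Advice** specifies a set $A_i\subseteq\mathcal C_i$ of labels for each agent $i$ to remove. An edge $e$ at $i$ is then **open** if $\Gamma_e\subseteq A_i$. The advice is **sufficient** if some $k$-round matching on the open edges satisfies all agents. The polynomial-time algorithm Alg-MRM of Trabelsi et al. (2023) tests this and finds such a matching.

**Overshoot.** The overshoot of agent $i$ is $\alpha_i=\psi(A_i)/\beta_i$. When $\beta_i=0$, it is $0$ if $A_i=\emptyset$ and $\infty$ otherwise. An instance is **feasible** if some sufficient advice has $\alpha_i\le1$ for all $i$. AG-MRM is the problem of deciding feasibility.

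**Special instances.** An instance is **simple** if all costs and budgets are $1$, each edge carries at most one label, and $\rho_i=|K_i|$ for all $i$. In this case we say that $i$ *attends* the rounds in $K_i$. A **desk instance** is a simple instance in which every edge carries its own distinct label. There, an agent pays one unit for each different resource that it uses.

### 3.2 Advice Generation with Overshoot

**Instance:** A feasible instance of AG-MRM.

**Requirement:** Find sufficient advice with small **maximum overshoot** $\max_i\alpha_i$, or with small **average overshoot** $\frac1n\sum_i\alpha_i$.

## 4 Maximum Overshoot

**Proposition 4.1.** *For a feasible instance, sufficient advice with $\alpha_i\le\rho_i\le k$ for all $i$ can be found in polynomial time.*

*Proof.* By feasibility, some $k$-round matching on the affordable edges satisfies all agents. Find one with Alg-MRM and remove the labels of the edges it uses. Agent $i$ pays for at most $\rho_i$ edges, each costing at most $\beta_i$. ∎

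This procedure makes no attempt to reuse a relaxation in a second round. Nevertheless, it is optimal.

**Theorem 4.2.** *For every fixed $k\ge2$, it is NP-hard to distinguish the following two cases for a desk instance with $k$ rounds.*

1. *All agents can be satisfied with each agent using only one resource.*
2. *In every $k$-round matching that satisfies all agents, some agent uses $k$ different resources.*

*Hence, unless P = NP, no polynomial-time algorithm guarantees maximum overshoot less than $k$ on feasible instances.*

**Proof idea:** Each round plays the role of one prover. For every $k$-tuple of pairwise inconsistent answers, we create an agent with $k+1$ desks. If prover $r$ gives the $r$th answer of the tuple, a chain of displacements forces this agent onto its $r$th desk in round $r$. Consistent provers force each such agent at most once, whereas inconsistent provers force some agent $k$ times. The full proof is in Section A of the supplement.

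## 5 Average Overshoot

### 5.1 An Algorithm

A family of **candidate lists** gives each agent $i$ a collection $\mathcal L_i$ of label sets, each of cost at most $\beta_i$, such that some sufficient advice has $A_i\in\mathcal L_i$ for all $i$.

For a feasible instance, we can let $\mathcal L_i$ consist of all unions of at most $k$ sets $\Gamma_e$ at $i$ that fit the budget. Then $|\mathcal L_i|\le(m+1)^k$. For a feasible simple instance, the empty set and the singletons suffice. The pruned collections used by the heuristic of Trabelsi et al. (2023) are also candidate lists.

---

1. Find a nonnegative solution of the following linear system. It has a variable $\xi_{iC}$ for each $C\in\mathcal L_i$, and a variable $f_{iCjr}$ whenever $r\in K_i$ and $ij$ is an edge with $\Gamma_{ij}\subseteq C$.
$$\sum_C\xi_{iC}=1\quad\forall i,\qquad\quad \sum_j f_{iCjr}\le\xi_{iC}\quad\forall i,C,r,$$
$$\sum_{C,j,r}f_{iCjr}=\rho_i\quad\forall i,\qquad\quad \sum_{i,C}f_{iCjr}\le1\quad\forall j,r.$$
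2. Make $N=\lfloor n\sqrt{2k}\rfloor$ independent draws. Each draw picks a uniform agent $i$ and then a set $C$ with probability $\xi_{iC}$. Call an edge $ij$ **covered** if $\Gamma_{ij}\subseteq C$ for some drawn pair $(i,C)$.
3. Among the $k$-round matchings on affordable edges that satisfy all agents, find one with the fewest uses of uncovered edges. An edge is counted once for each round in which it is used.
4. Advise each agent to remove the labels of the edges it uses.

*Figure 1: Algorithm Sample-and-Repair.*

---

**Theorem 5.1.** *Given a feasible instance and candidate lists, the algorithm in Figure 1 returns sufficient advice with maximum overshoot at most $k$ and expected average overshoot at most $\sqrt{8k}$. Its running time is polynomial in the size of the instance and the lists. In particular, it is polynomial for every fixed $k$, and for simple instances with arbitrary $k$.*

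We prove the theorem using a lemma about one round. A *fractional matching* is a nonnegative edge weighting with total weight at most $1$ at each node.

**Lemma 5.2.** *Let $f$ be a fractional matching with $n$ agents, and let $p_i=\sum_jf_{ij}$. Make $N$ independent draws, each yielding edge $ij$ with probability $f_{ij}/n$ and nothing with the remaining probability. Among the fractional matchings on the support of $f$ that give every agent $i$ total weight $p_i$, take one with the least weight on undrawn edges. The expectation of this weight is at most $2n^2/(N+1)$.*

*Proof.* Keep only the edges in the support of $f$, and ignore agents with $p_i=0$. For a set $S$ of edges, let $c^S_{ij}=0$ if $ij\in S$ and $c^S_{ij}=1$ otherwise. For numbers $0<p'_i\le p_i$ and $b_j\ge1$, consider the dual pair
$$\min\Big\{\sum_{ij} c^S_{ij}f'_{ij}\ :\ \sum_jf'_{ij}=p'_i,\ \ \sum_if'_{ij}\le b_j,\ \ f'\ge0\Big\},$$
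$$\max\Big\{\sum_i p'_iu_i-\sum_j b_jv_j\ :\ u_i-v_j\le c^S_{ij},\ \ v\ge0\Big\}.$$
The primal has the feasible solution $f'_{ij}=(p'_i/p_i)f_{ij}$, so both optima exist. The dual polyhedron contains no line, and there are finitely many sets $S$. Therefore, for $(p',b)$ outside a finite union of hyperplanes, each dual has a unique optimum $(u^S,v^S)$. Fix such a pair $(p',b)$.

Say that an edge $ij$ **violates** $S$ if $u^S_i>v^S_j$. Such an edge is not in $S$. Since $v^S\ge0$ and $u^S_i-v^S_j\le1$, the optimal value is at most
$$\sum_{ij}\frac{p'_i}{p_i}f_{ij}\,(u^S_i-v^S_j)\ \le\sum_{ij\text{ violates }S}f_{ij}.\tag{1}$$

We claim that for every $S$, at most $2n$ edges $e\in S$ violate $S\setminus\{e\}$. Let $f'$ be an optimal vertex of the primal for $S$. Its total weight is at most $n$, so at most $n$ resource constraints are tight. With at most $n$ agent constraints, this means that $f'$ has at most $2n$ nonzero entries.

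Suppose $e\in S$ and $f'_e=0$. Deleting $e$ from $S$ leaves the cost of $f'$ unchanged and keeps $(u^S,v^S)$ feasible. Both therefore remain optimal. By uniqueness, $(u^S,v^S)$ is the dual optimum for $S\setminus\{e\}$, so $e$ does not violate that set. This proves the claim.

Now make $N+1$ draws. Call a draw *violating* if it yields an edge that violates the set yielded by the other $N$ draws. Such an edge is drawn only once, so by the claim at most $2n$ draws are violating. By symmetry, the last draw is violating with probability at most $2n/(N+1)$.

This probability also equals $1/n$ times the expectation of the right side of (1), where $S$ is yielded by the first $N$ draws. Hence the expected optimal value is at most $2n^2/(N+1)$.

Finally, let $(p',b)$ tend to $(p,\mathbf 1)$ while avoiding the hyperplanes. For each of the finitely many sets $S$, a limit point of the primal optima is feasible for $(p,\mathbf 1)$. The bound therefore holds in the limit. ∎

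**Proof of Theorem 5.1.** Sufficient advice from the lists gives an integral solution in Step 1, so the system is solvable. Step 3 asks for a minimum-cost flow of value $\sum_i\rho_i$ in the network
$$\text{source}\to i\to(i,r)\to(j,r)\to\text{sink},$$
where $r\in K_i$ and $ij$ is affordable. The arc into $i$ has capacity $\rho_i$, and all other arcs have capacity $1$. The arc $(i,r)\to(j,r)$ costs $1$ if $ij$ is uncovered, and all other costs are $0$. Let $R$ be the optimal cost, which is attained by an integral flow.

Fix a round $r$. The numbers $f^r_{ij}=\sum_Cf_{iCjr}$ form a fractional matching on affordable edges. For the analysis, extend each draw $(i,C)$ by choosing resource $j$ with probability $f_{iCjr}/\xi_{iC}$, and nothing with the remaining probability. A draw then yields edge $ij$ with probability $f^r_{ij}/n$, and every edge so obtained is covered.

By Lemma 5.2, we can replace $f^r$ by a fractional matching with the same weight at each agent and expected uncovered weight at most $2n^2/(N+1)$. Doing this in every round gives a feasible fractional flow. Thus
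$$\mathbb E[R]\le \frac{2kn^2}{N+1}\le n\sqrt{2k}.$$

Each label removed by agent $i$ belongs to a set drawn for $i$ or to an uncovered edge used by $i$. Each such set or edge costs at most $\beta_i$. Hence $\sum_i\alpha_i\le N+R$, which has expectation at most $n\sqrt{8k}$. The maximum overshoot is bounded as in Proposition 4.1. ∎

By Markov's inequality, the best of $t$ independent runs has average overshoot at most $3\sqrt k$ with probability at least $1-0.95^t$.

### 5.2 Hardness

A **unique game** consists of a bipartite multigraph $(U,V,E)$ and a permutation $\pi_e$ of $[L]$ for each edge $e$. An assignment $\sigma:U\cup V\to[L]$ satisfies $e=(u,v)$ if $\pi_e(\sigma(v))=\sigma(u)$. The **value** of the game is the largest fraction of edges that an assignment satisfies.

As usual, all nodes of $U$ have the same degree (Khot and Regev 2008). To arrange this, replace each $u$ by $\deg(u)$ copies. Then give every copy the same large number of edges by repeating the edges of $u$ as evenly as possible. This changes the value by an arbitrarily small amount.

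Let **UG($\theta$)** be the following statement: for every sufficiently small $\varepsilon>0$, there is an $L$ for which it is NP-hard to distinguish games of value at least $\theta$ from games of value at most $\varepsilon$. The Unique Games Conjecture asserts UG($\theta$) for all $0<\theta<1$. The 2-to-2 Games Theorem, whose proof was completed by Khot, Minzer, and Safra (2023), establishes UG($\theta$) for all $0<\theta<1/2$.

We say that **average overshoot $\alpha$ is achievable** for $k$ rounds if some randomized polynomial-time algorithm does the following. On every feasible *simple* instance with $k$ rounds, it returns sufficient advice of average overshoot at most $\alpha$ with probability at least $2/3$.

**Theorem 5.3.** *Assume NP $\not\subseteq$ BPP. There are absolute constants $c,c'>0$ such that the following hold for every sufficiently large fixed $k$.*

1. *Average overshoot $\sqrt k\cdot2^{-c'\sqrt{\log_2 k}}$ is not achievable for $k$ rounds.*
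2. *If the Unique Games Conjecture holds, average overshoot $c\sqrt k$ is not achievable for $k$ rounds.*

Both parts follow from one reduction.

**Proposition 5.4.** *There is an absolute constant $c_0>0$ with the following property. Let $D\ge4$ and $w\ge2$ be integers, let $\theta\in[1/3,1)$ be rational, and put $\kappa=\theta^w/2$. Let $k\ge2\lceil3D^2/\kappa\rceil$. If UG($\theta$) holds and NP $\not\subseteq$ BPP, then average overshoot $c_0\kappa D^{1-4/w}$ is not achievable for $k$ rounds.*

**Proof idea:** Each main agent has $D$ labels. In every round, these agents are placed in gadgets with $w$ layers of width $D$. An extra agent can enter a gadget only by displacing one agent in each layer, along a walk in an expander. A good assignment for the game opens enough walks with one label per agent.

If the game has small value, advice that removes a small fraction of the labels opens a walk in a typical gadget with probability only $2^{-\Omega(w)}$. For constant $\kappa$, a round then imposes $\Omega(1/D)$ bits of constraint per agent. Since advice is described by $D$ bits per agent, $O(D^2)$ rounds exclude all such advice. The full proof is in Section B of the supplement.

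**Proof of Theorem 5.3.** For part 1, take $\theta=1/3$, $w=\lceil\sqrt{\log_2k}\,\rceil$ and $D=\lfloor\sqrt{\kappa k/6}\rfloor$. Here $1/\kappa=2\cdot3^w$ is an integer, so the condition on $k$ holds. Both $1/\kappa$ and $D^{4/w}$ are $2^{O(\sqrt{\log k})}$. Thus $c_0\kappa D^{1-4/w}\ge\sqrt k\cdot 2^{-O(\sqrt{\log k})}$.

For part 2, take $w=\lceil\log_2k\rceil$, $\theta=1-1/(2w)$ and $D=\lfloor\sqrt{k/24}\rfloor$. Then $\kappa\ge1/4$, so the condition on $k$ holds. Also $D^{4/w}\le4$. Thus $c_0\kappa D^{1-4/w}\ge c_0D/16=\Omega(\sqrt k)$. ∎

**Note:** In the instances for part 2, no agent has more than $\sqrt k$ labels. Average overshoot above $c\sqrt k$ therefore means that at least a $c/2$ fraction of all agents have overshoot at least $c\sqrt k/2$.

Trabelsi et al. (2023) also suggest a model in which removing any one label of an edge opens it. The two models coincide on simple instances, so Theorems 4.2 and 5.3 hold in that model as well.

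## 6 Directions for Future Work

The lower bound for the average uses free edges and labels shared by several edges. Desk instances may admit a smaller average overshoot. It would also be useful to find the thresholds for the power means that lie between the average and the maximum. Finally, we have not optimized the constant in Theorem 5.3, and we do not know whether Sample-and-Repair can be derandomized.

---

# Technical Supplement

## A Additional Material for Section 4

### Proof of Theorem 4.2

We reduce from Label Cover. An instance consists of a bipartite graph $(U,V,E)$, an alphabet $\Sigma$ and a relation $R_e\subseteq\Sigma^2$ for each edge $e$. An assignment $\sigma:U\cup V\to\Sigma$ satisfies $e=(u,v)$ if $(\sigma(u),\sigma(v))\in R_e$.

For every $\varepsilon>0$, there is a fixed $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those where every assignment satisfies at most an $\varepsilon$ fraction of the edges (Arora et al. 1998; Raz 1998). We take $\varepsilon=1/k^2$.

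A **question** of round $r$ is a tuple indexed by $[k]\setminus\{r\}$ whose entry $s$ lies in $U$ for $s>r$ and in $V$ for $s<r$. An **answer** is a tuple over $\Sigma$ with the same indices. A **literal** is a pair consisting of a question and an answer. A **strategy** selects one answer for each question of each round, and the selected literals are called *true*.

A **scenario** is a family $(e_{rs})_{r<s}$ of edges. It determines questions $q_1,\dots,q_k$ by the rule $e_{rs}=(q_r(s),q_s(r))$. A **conflict** is a scenario together with answers $a_1,\dots,a_k$ such that
$$(a_r(s),a_s(r))\notin R_{e_{rs}}\quad\text{for all }r<s.$$
The $r$th literal of this conflict is $(q_r,a_r)$. For fixed $k$, there are polynomially many literals and conflicts.

**Claim 1:** *If the instance is satisfiable, some strategy makes at most one literal of each conflict true. If every assignment satisfies at most a $1/k^2$ fraction of the edges, every strategy makes all $k$ literals of some conflict true.*

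**Proof of Claim 1:** In the first case, answer according to a satisfying assignment. If literals $r$ and $s$ of a conflict were both true, the assignment would violate $e_{rs}$.

In the second case, fix a strategy and choose a scenario uniformly at random. Fix $r<s$ and condition on all edges other than $e_{rs}$. The selected entry $a_r(s)$ is then a function of the endpoint of $e_{rs}$ in $U$, and $a_s(r)$ is a function of its endpoint in $V$. So the pair lies in $R_{e_{rs}}$ with probability at most $1/k^2$. Since $\binom k2<k^2$, some scenario fails for every pair. Together with the selected answers, it is a conflict. ∎

We construct a desk instance as follows.

1. For each conflict $Z$, create desks $y_{Z,0},\dots,y_{Z,k}$ and an agent $x_Z$ adjacent to all of them. This agent attends every round. Let the **pool** $P_{Z,r}$ consist of these desks except $y_{Z,r}$.
2. For each $Z$ and $r\in[k]$, create $k-1$ **fillers** adjacent to the desks in $P_{Z,r}$.
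3. For each literal, create a resource called its **gate**. For each question of round $r$, create a **selector** adjacent to the gates of all literals with that question.
4. For each literal of round $r$, list the conflicts $Z_1,Z_2,\dots$ that contain it. For each $Z_j$, create a **link** agent adjacent to the desks in $P_{Z_j,r}$ and to one further resource, its *home*. The home is the literal's gate if $j=1$, and $y_{Z_{j-1},r}$ otherwise.

The fillers, selectors and links created for round $r$ attend only round $r$. The construction takes polynomial time.

Suppose a strategy makes at most one literal of each conflict true. In all rounds, seat $x_Z$ at $y_{Z,s}$, where $s$ is the index of the true literal of $Z$, or $0$ if there is none. In round $r$, each selector takes the gate of its true literal. For each conflict $Z$, there are two cases.

* If its $r$th literal is true, then $x_Z$ is outside $P_{Z,r}$. The link and the $k-1$ fillers take the $k$ desks of this pool.
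* If its $r$th literal is false, then $x_Z$ is in $P_{Z,r}$, and the fillers take the rest of the pool. The link takes its home, which is available because the literal is false.

Thus all agents are satisfied, and each uses one resource.

Conversely, consider any $k$-round matching that satisfies all agents. The gates taken by the selectors define a strategy. Consider a true literal of round $r$, with conflicts $Z_1,Z_2,\dots$.

The home of the first link is occupied, so this link and the fillers fill $P_{Z_1,r}$. Hence $x_{Z_1}$ sits at $y_{Z_1,r}$, which is the home of the next link. By induction, every $x_{Z_j}$ sits at $y_{Z_j,r}$ in round $r$.

Therefore, if all $k$ literals of $Z$ are true, then $x_Z$ uses the $k$ different desks $y_{Z,1},\dots,y_{Z,k}$. Claim 1 now gives the theorem. ∎

## B Additional Material for Section 5

### B.1 Simulating Round-Dependent Graphs

In a **varying instance**, round $r\in[k']$ has its own restrictions graph $G_r$ on $X$ and $Y$, and every agent must be matched in every round. All costs and budgets are $1$, and each edge has at most one label. A removed label is removed in all the graphs.

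**Lemma B.1.** *For fixed $k'$, a varying instance can be transformed in polynomial time into a simple instance with $2k'$ rounds. The new agents are $2^{k'}$ copies of $X$ and $2^{k'}|Y|$ agents without labels. Advice is sufficient for the new instance if and only if its restriction to each copy of $X$ is sufficient for the varying instance.*

*Proof.* The new rounds are the pairs $(r,b)\in[k']\times\{0,1\}$. For each $s\in\{0,1\}^{k'}$, create agents $(x,s)$ for $x\in X$ and resources $(y,s)$ for $y\in Y$. Agent $(x,s)$ has its own copy of the labels of $x$.

Let $s^{(r)}$ denote $s$ with bit $r$ flipped. For each edge $xy$ of $G_r$, join $(x,s)$ to $(y,s^{(r)})$, with the corresponding label if there is one. Also give each resource $(y,s)$ a **blocker**, whose only edge is a free edge to $(y,s)$. The agents $(x,s)$ and the blockers of the resources $(y,s)$ attend the rounds $(r,s_r)$ for $r\in[k']$.

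In round $(r,b)$, the blockers occupy exactly the resources $(y,s)$ with $s_r=b$. An attending agent $(x,s)$ has $s_r=b$. Its edges from $G_{r'}$ with $r'\ne r$ therefore lead to blocked resources, while its edges from $G_r$ do not. The usable edges form disjoint copies of $G_r$, one for each $s$ with $s_r=b$. Over all rounds, each copy of $X$ faces each graph $G_r$ exactly once. ∎

### B.2 A Distribution Based on Expander Walks

There is an absolute constant $\Delta$ such that for every $D$, some $\Delta$-regular multigraph $H$ on $[D]$ has all nontrivial random-walk eigenvalues in $[-1/2,1/2]$ (see Hoory, Linial, and Wigderson 2006). Fix $D\ge4$, $w\ge2$ and such a graph $H$.

A **position** is a pair $(t,h)\in[w]\times[D]$, and $t$ is its layer. A **route** is a set of positions $\{(t,h_t):t\in[w]\}$ such that $h_1,\dots,h_w$ is a walk in $H$. There are at most $D\Delta^w$ routes.

Define a distribution $\mu$ on families $(\omega_p)_p$ of elements of $\mathbb Z_D$, indexed by the positions. Choose a route by a random walk from a uniform starting node. Put $\omega_p=0$ on the route, and give the other positions independent uniform nonzero values. Each position lies on the route with probability $1/D$, so each $\omega_p$ is uniform on $\mathbb Z_D$.

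**Lemma B.2.** *For any functions $g_p:\mathbb Z_D\to\mathbb R$,*
$$\operatorname{Var}_\mu\Big(\sum_pg_p(\omega_p)\Big)\le4\sum_p\operatorname{Var}\big(g_p(\omega_p)\big).$$

*Proof.* Up to an additive constant, write $g_p(z)=a_p\mathbf 1[z=0]+g'_p(z)$, where $g'_p(0)=0$ and $g'_p$ has mean zero on the nonzero elements. Given the route, the variables $g'_p(\omega_p)$ are independent and have mean zero. They are therefore uncorrelated with each other and with every function of the route. So it suffices to prove the inequality for the indicator terms.

These terms sum to $\sum_ta_{(t,h_t)}$. Let $\sigma_t^2$ be the variance of $a_{(t,h_t)}$, so that $\sigma_t^2\le\frac1D\sum_ha_{(t,h)}^2$. By the eigenvalue bound, the variance of the sum is at most
$$\sum_{t,t'}2^{-|t-t'|}\sigma_t\sigma_{t'}\le3\sum_t\sigma_t^2\le\frac3D\sum_pa_p^2\le4\sum_p\frac{D-1}{D^2}\,a_p^2.$$
The last step uses $D\ge4$. The variance of $a_p\mathbf 1[\omega_p=0]$ is $a_p^2(D-1)/D^2$, which completes the proof. ∎

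Fix an orthonormal basis $\chi_1,\dots,\chi_{D-1}$ of the real mean-zero functions on $\mathbb Z_D$. Every $g:\mathbb Z_D^L\to\mathbb R$ is a polynomial in the values $\chi_a(z_\ell)$. This polynomial is *multilinear*, meaning that each monomial has at most one factor for each coordinate $\ell$.

Let $\operatorname{Inf}^{\le d}_\ell(g)$ be the sum of the squared coefficients of the monomials of degree at most $d$ that involve $\ell$. This quantity is convex in $g$. If $g$ takes values in $[0,1]$, each such influence is at most $1$, and their sum over $\ell$ is at most $d$.

Put $\gamma=1/(2w)$. A **noisy copy** of $z\in\mathbb Z_D^L$ is obtained by resampling each coordinate uniformly, independently with probability $\gamma$. Let $Tg(z)$ be the expected value of $g$ at a noisy copy of $z$. The operator $T$ multiplies each monomial of degree $j$ by $(1-\gamma)^j$.

We use two known results.

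**Invariance principle** (Mossel 2010; Isaksson and Mossel 2012, Section 3). *Fix a finitely supported random vector $\mathbf X$ with mean zero, an integer $d$, a Lipschitz function $\Psi:\mathbb R^w\to\mathbb R$ and $\zeta'>0$. There is $\tau>0$ such that the following holds for all $L$. Let $Q_1,\dots,Q_w$ be multilinear polynomials of degree at most $d$ in $L$ independent copies of $\mathbf X$. Suppose each has variance at most $1$ and all influences at most $\tau$. Then replacing the copies by independent centered Gaussian vectors with the covariance of $\mathbf X$ changes $\mathbb E\,\Psi(Q_1,\dots,Q_w)$ by at most $\zeta'$.*

Here the influence of a copy is the expected variance when all other copies are fixed. The principle is usually stated for vectors with orthonormal entries; a linear change of variables gives the form above.

**Gaussian Hölder inequality** (Chen, Dafnis, and Paouris 2015, Theorem 1(i)). *Let $G_1,\dots,G_w$ be jointly Gaussian vectors, each standard, whose joint covariance matrix is at most $4I$ in the semidefinite order. Then all nonnegative measurable functions $F_t$ satisfy*
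$$\mathbb E\prod_tF_t(G_t)\le\prod_t\big(\mathbb E\,F_t(G_t)^4\big)^{1/4}.$$

We write $(\omega_p)_p\sim\mu^L$ for vectors $\omega_p\in\mathbb Z_D^L$ obtained by sampling from $\mu$ independently in each coordinate.

**Lemma B.3.** *For every $\zeta>0$ there are $d$ and $\tau>0$, independent of $L$, with the following property. If $g:\mathbb Z_D^L\to[0,1]$ has $\operatorname{Inf}_\ell^{\le d}(g)\le\tau$ for all $\ell$, then every route $W$ satisfies*
$$\mathbb E_{\mu^L}\prod_{p\in W}Tg(\omega_p)\le(\mathbb E g)^{w/4}+\zeta.$$

*Proof.* Let $Q$ be the part of $Tg$ of degree at most $d$. It has variance at most $1$ and influences at most $\tau$. Let $\bar Q=\max(0,\min(1,Q))$. Since $Tg$ takes values in $[0,1]$,
$$\mathbb E|Tg-\bar Q|\le\|Tg-Q\|_2\le(1-\gamma)^d.$$

Let $\mathbf X$ be the vector $(\chi_a(\omega_p))_{p\in W,\,a\in[D-1]}$ for one sample from $\mu$. Its entries for each fixed $p$ are orthonormal, and by Lemma B.2 its covariance is at most $4I$. Replace its $L$ copies by Gaussian vectors and group the entries by $p$. This gives standard Gaussian vectors $G_p$, for $p\in W$, with joint covariance at most $4I$.

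Apply the invariance principle to the product of the clipped arguments, and also to a single clipped argument. Both functions are Lipschitz. For any $\zeta'>0$ and small enough $\tau$, we obtain
$$\mathbb E\prod_{p\in W}Tg(\omega_p)\le\mathbb E\prod_{p\in W}\bar Q(G_p)+w(1-\gamma)^d+\zeta',$$
$$\mathbb E\,\bar Q(G_p)\le\mathbb Eg+(1-\gamma)^d+\zeta'.$$
Since $\bar Q^4\le\bar Q$, the Gaussian Hölder inequality gives
$$\mathbb E\prod_{p\in W}\bar Q(G_p)\le\big(\mathbb Eg+(1-\gamma)^d+\zeta'\big)^{w/4}.$$
The lemma follows by choosing $d$ large and $\zeta'$ small, and then choosing $\tau$. ∎

### B.3 Proof of Proposition 5.4

**Parameters.** Note that $\kappa\ge3^{-w}/2\ge6^{-w}$. Put
$$k'=\Big\lceil\frac{3D^2}{\kappa}\Big\rceil,\qquad\nu=(2000\Delta)^{-4}D^{-4/w},\qquad\delta=\frac{\nu\kappa}{12},\qquad\eta=\frac{\kappa\,4^{-w}}{6}.$$
Take $d$ and $\tau$ from Lemma B.3 with $\zeta=\nu^{w/4}$. Apply UG($\theta$) with some $\varepsilon<\kappa\tau^2/(24d)$, which fixes $L$. Given a unique game, we construct a varying instance with $k'$ rounds and then apply Lemma B.1.

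**Tests.** For $z\in\mathbb Z_D^L$ and a permutation $\pi$, let $(z\circ\pi)_\ell=z_{\pi(\ell)}$. A **test** is generated as follows.

1. Choose $u\in U$ uniformly, and choose $(\omega_p)_p\sim\mu^L$.
2. Independently for each position $p$, choose a uniform edge $e_p=(u,v_p)$ at $u$ and a noisy copy $\omega'_p$ of $\omega_p$.
3. The **query** at position $p$ is $(v_p,z_p)$, where $z_p=\omega'_p\circ\pi_{e_p}$.

All nodes of $U$ have the same degree, and $D$, $w$ and $L$ are constants. We can therefore list, in polynomial time, a multiset of $M$ tests whose uniform distribution is exactly this one.

A **slot** is a pair consisting of a test and a position. The **type** of a query $(v,z)$ is the set of $D$ queries
$$\{(v,z+a\mathbf 1):a\in\mathbb Z_D\}.$$
A slot has the type of its query. For a uniformly random slot, $z$ is uniform given $v$. Hence the query is uniform given its type.

**The varying instance.** For each type with $s$ slots, create $2s$ **main agents**. Each has $D$ labels, named by the queries of that type. There are $n_0=2DwM$ main agents in total. Also create one **source agent** for each test.

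The resources are a **home** for each slot, an **exit** for each test, $n_0/2$ **spare** resources and $M-\lceil\kappa M\rceil$ **escape** resources. Thus
$$|X|+|Y|\le2n_0+3M\le3n_0.\tag{2}$$

Independently for each round and each type, choose a uniformly random injection from the slots of that type to its main agents. The image of a slot is its **holder** in that round. The graph of the round has the following edges.

* The source agent of a test has free edges to all escape resources and to the homes in the first layer of that test.
* The holder of a slot at position $(t,h)$ has a free edge to the home of that slot. If $t<w$, it also has edges to the homes at positions $(t+1,h')$ of the same test, for all neighbors $h'$ of $h$ in $H$. If $t=w$, it has an edge to the exit of the test instead. These additional edges carry the label named by the slot's query.
* A main agent that holds no slot has free edges to all spare resources.

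Given advice, a slot is **open** in a round if its holder has removed the label named by its query. A test is **served** in a round if all slots on one of its routes are open.

**Claim 2:** *Advice is sufficient if and only if at least $\kappa M$ tests are served in every round.*

**Proof of Claim 2:** Suppose $\lceil\kappa M\rceil$ tests are served in a round. In each of them, the source agent takes the first home of an open route. Every holder on that route moves one step forward, the last one to the exit. The other source agents take escape resources, the other holders stay at their homes, and the remaining agents take spare resources.

Conversely, suppose all agents are matched in a round. At least $\lceil\kappa M\rceil$ source agents take a home in the first layer. The holder of such a slot must use a labeled edge, so the slot is open. That holder displaces a holder in the next layer, and so on. This traces an open route. ∎

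**Claim 3:** *If the game has value at least $\theta$, the varying instance is feasible for every choice of the injections.*

**Proof of Claim 3:** Let $\sigma$ satisfy at least a $\theta$ fraction of the edges. Each main agent removes the unique label $(v,z)$ of its type with $z_{\sigma(v)}=0$.

Let $\theta_u$ be the fraction of satisfied edges at $u$. In a random test at $u$, consider the route sampled in coordinate $\sigma(u)$. A slot at a position $p$ on this route is open whenever $e_p$ is satisfied and coordinate $\sigma(u)$ of $\omega_p$ is not resampled. These events are independent over the $w$ positions. By Jensen's inequality, the fraction of tests served in each round is at least
$$\mathbb E_u\big[(\theta_u(1-\gamma))^w\big]\ge\theta^w(1-\gamma)^w\ge\kappa.$$
By Claim 2, the advice is sufficient. ∎

**Claim 4:** *If the game has value at most $\varepsilon$, then with probability at least $0.9$ over the injections, all sufficient advice removes more than $\delta Dn_0$ labels.*

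**Proof of Claim 4:** Before choosing the injections, fix advice that removes at most $\delta Dn_0$ labels. Let $F_v(z)$ be the fraction of the main agents of the type of $(v,z)$ that remove the label $(v,z)$. Define
$$g_v=\min(1,2F_v)\quad(v\in V),\qquad g_u(z)=\mathbb E_{e=(u,v)}\,g_v(z\circ\pi_e)\quad(u\in U).$$
For a test $\varphi$, define its **score**
$$P_\varphi=\sum_{\text{routes }W}\ \prod_{p\in W}g_{v_p}(z_p).$$
We first show that at most $\kappa M/2$ tests have score greater than $\eta$. We divide the nodes $u$ into three classes.

*Nodes with large mean.* The number of agents of a type is proportional to its number of slots, and a random slot's query is uniform within its type. So the average of $F_v(z)$ over all slots equals the fraction of labels removed. It follows that $\mathbb E_u\mathbb E g_u\le2\delta=\nu\kappa/6$. At most a $\kappa/6$ fraction of the nodes $u$ therefore have $\mathbb Eg_u>\nu$.

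*Nodes with an influential coordinate.* Suppose more than a $\kappa/6$ fraction of the nodes $u$ have a coordinate $\ell_u$ with $\operatorname{Inf}_{\ell_u}^{\le d}(g_u)>\tau$. By convexity, at least a $\tau/2$ fraction of the edges $e=(u,v)$ at such a node satisfy
$$\operatorname{Inf}^{\le d}_{\pi_e^{-1}(\ell_u)}(g_v)\ge\tau/2.$$
Each $g_v$ has at most $2d/\tau$ coordinates with influence this large. Assign to $v$ a random one of them, if there is any, and assign $\ell_u$ to $u$. The expected fraction of satisfied edges is at least
$$\frac\kappa6\cdot\frac\tau2\cdot\frac{\tau}{2d}>\varepsilon,$$
a contradiction. So at most a $\kappa/6$ fraction of the nodes have such a coordinate.

*All other nodes.* For such a node $u$, the independence in Step 2 of the test and Lemma B.3 give
$$\mathbb E[P_\varphi\mid u]=\sum_W\mathbb E\prod_{p\in W}Tg_u(\omega_p)\le D\Delta^w\cdot2\nu^{w/4}=2\cdot2000^{-w}.$$
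By Markov's inequality,
$$\Pr[P_\varphi>\eta\mid u]\le\frac{12\cdot500^{-w}}{\kappa}\le\frac\kappa6.$$
The last step holds because $\kappa^2\ge36^{-w}$ and $(500/36)^w\ge72$ for $w\ge2$.

Adding the three contributions shows that at most $\kappa M/2$ tests have score greater than $\eta$.

Now choose the injections for one round. Take any set of distinct slots and reveal their holders one at a time. Consider a slot with query $(v,z)$ whose type has $s$ slots. Its holder is uniform among at least $s$ unused agents. At most $2sF_v(z)$ of them have removed the required label. So, conditioned on the earlier holders, the slot is open with probability at most $g_v(z)$.

Summing over the choices of routes, we find that any given set of tests is entirely served with probability at most the product of their scores.

Let $b=\lceil\kappa M/2\rceil$. If at least $\kappa M$ tests are served, then at least $b$ tests of score at most $\eta$ are served. This has probability at most
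$$\binom Mb\eta^b\le\Big(\frac{2\mathrm e\,\eta}{\kappa}\Big)^b\le4^{-wb}\le2^{-w\kappa M}.$$
The rounds are independent. By Claim 2, the fixed advice is sufficient with probability at most
$$2^{-k'w\kappa M}\le2^{-3D^2wM}.$$
There are at most $2^{Dn_0}=2^{2D^2wM}$ choices of advice. By the union bound, the claim fails with probability at most $2^{-D^2wM}<0.1$. ∎

**Completing the proof.** Apply Lemma B.1, and add unused rounds to reach $k\ge2k'$ rounds. The result is a simple instance. By (2), it has at most $2^{k'}\cdot3n_0$ agents.

If the game has value at least $\theta$, this instance is feasible by Claim 3. If the game has value at most $\varepsilon$, then with probability at least $0.9$ the conclusion of Claim 4 holds. In that event, all sufficient advice removes more than $\delta Dn_0$ labels in each of the $2^{k'}$ copies. Its average overshoot therefore exceeds
$$\frac{\delta D}{3}=c_0\,\kappa\,D^{1-4/w},\qquad\text{where }c_0=\frac{1}{36\,(2000\Delta)^{4}}.$$

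Suppose this average overshoot were achievable. Run the algorithm on the constructed instance for its polynomial time bound. Accept if it returns sufficient advice within this overshoot, which can be checked with Alg-MRM. Games of value at least $\theta$ are accepted with probability at least $2/3$. Games of value at most $\varepsilon$ are accepted with probability at most $0.1$. By UG($\theta$), this gives NP $\subseteq$ BPP, a contradiction. ∎
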